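\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\vmin}{v_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Bootstrap confidence sequences for matrices\\ and the price of drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an operator-norm confidence sequence (CS) for the average conditional mean of an arbitrary stream of symmetric $d\times d$ matrices with eigenvalues in $[0,1]$. Its radius is a multiplier bootstrap bound plus an observable correction. Suppose the data happen to be iid with matrix variance $\sigma^2$, the significance level is fixed, and $v=t\sigma^2\gtrsim\log^6(2d)$. With high probability, the radius is then bounded by the true expected error of the sample mean plus an iterated logarithm term, both with constants arbitrarily close to optimal, plus a correction of order $\sigma\sqrt{\log(d\log v)/(t\log v)}$. Thus the factor $\sqrt{\log d}$ of existing empirical Bernstein bounds disappears once $v$ exceeds any fixed power of $d$, unless the true error contains it. The correction has the best possible order. For $v\geq\log d$ and even $d\geq(5v)^3$, we exhibit an iid law on which every confidence set that is valid under drift must pay it.
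\end{abstract}

\section{Introduction}

Let $(X_t)_{t\geq1}$ be a stream of symmetric $d\times d$ random matrices with eigenvalues in $[0,1]$. Write $\Xbar_t$ for the sample mean and $M_t=t^{-1}\sum_{i\leq t}\E[X_i|X_1,\dots,X_{i-1}]$ for the average conditional mean. Given $\alpha\in(0,1)$, we seek radii $W_t$, computed from the data, such that
\begin{equation}\label{eq:cs}
P\big(\|\Xbar_t-M_t\|\leq W_t\text{ for all }t\geq1\big)\geq1-\alpha,
\end{equation}
where $\|\cdot\|$ is the operator norm. If \eqref{eq:cs} holds for every law of the stream, we say that the resulting confidence sequence (CS) is \emph{valid under drift}.

Chugg and Ramdas~\cite{CR} hold such a CS to two standards. It must cover on every stream, and on iid data it should be as narrow as a bound that knows the distribution. For matrices, the benchmark has been the matrix Bernstein inequality. The empirical bounds of \cite{CR} and of Wang and Ramdas~\cite{WR} accordingly have radius of order at least
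\[
\sigma\sqrt{\frac{\log d}{t}},\qquad\text{where }\sigma^2=\|\E(X-M)^2\|.
\]
This benchmark can be far from the truth. The expected error $\E\|\Xbar_t-M\|$ contains the factor $\sqrt{\log d}$ for some distributions, but for many others it is of order $\sigma/\sqrt t$~\cite{BBvH,BvH}. Moreover, the fluctuations of the error over time are governed by the \emph{weak variance}
\[
\sigma_*^2=\sup_{\|u\|=1}\E\big(u^\top(X-M)u\big)^2,
\]
which can be smaller than $\sigma^2$ by a factor of order $d$. Can a CS that is valid under drift match the \emph{true} error on iid data, whatever the distribution? We show that it can, up to an additive term whose order we determine.

\paragraph{Main results.}
Theorem~\ref{thm:cs} gives a CS that is valid under drift. It has one parameter $\eta\in(1,2]$. Suppose the data are iid, and put $v_t=t\sigma^2$ and
\begin{equation}\label{eq:ell}
\ell_t=\eta\log\log v_t+\log\frac{16}{\alpha(\eta-1)^3}.
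\end{equation}
Theorem~\ref{thm:width} and Corollary~\ref{cor:iid} show that, once $v_t\geq C\log^6\frac{2d}{\alpha(\eta-1)}$, with high probability
\begin{equation}\label{eq:main}
W_t\leq\eta\left(\E\|\Xbar_t-M_t\|+\sigma_*\sqrt{\frac{2\ell_t}{t}}\right)+C\sigma\sqrt{\frac{\log(2d)+\ell_t}{t\log v_t}}.
\end{equation}
Here $C$ is universal, and nothing is assumed about the distribution beyond boundedness. The same bound holds when the mean drifts, provided that the conditional covariance is constant and the mean is forecast well enough.

The two terms in parentheses are the mean of the error and its iterated logarithm fluctuation. The last term is the price of allowing drift. It replaces $\log d$ by $\log d/\log v_t$, so it is of no larger order than the true error as soon as $v_t\geq d^{c}$ for a fixed $c>0$. This can happen long before $t$ reaches $d$, when the covariance of the entries of $X$ cannot yet be estimated in the usual sense.

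The ratio $\log d/\log v_t$ is not an artifact of the proof. For $v_t\geq\log d$ and even $d\geq(5v_t)^3$, Theorem~\ref{thm:lower} gives an iid law under which every confidence set that is valid under drift has diameter at least
\[
\frac{\sigma}{10}\sqrt{\frac{\log d}{t\log(5v_t)}}
\]
with probability at least $1-2\alpha-2/v_t$. This holds even if the set is designed for that law and for a single time $t$. In the range covered by \eqref{eq:main}, the true error under that law is only $O(\sigma/\sqrt t)$. Table~\ref{tab:widths} collects these rates.

\begin{table}[h!]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{c|c}
\emph{Bound valid under drift}&\emph{Order of the width on iid data}\\ \hline
Empirical Bernstein \cite{CR,WR}&$\sigma\sqrt{\frac{\log d}{t}}$\\
Theorem~\ref{thm:cs}, every distribution&$\E\|\Xbar_t-M\|+\sigma\sqrt{\frac{\log d}{t\log v_t}}$\\
Any method, on the law of Theorem~\ref{thm:lower}&at least $\sigma\sqrt{\frac{\log d}{t\log v_t}}$
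\end{tabular}
\caption{Widths for fixed $\alpha$, omitting the terms paid for uniformity in time. The second row requires $v_t\gtrsim\log^6(2d)$. The third requires $v_t\geq\log d$ and even $d\geq(5v_t)^3$.}
\label{tab:widths}
\end{table}

The method compares the unobserved martingale $t(\Xbar_t-M_t)$ with a Gaussian matrix built from an initial block of residuals $Y_i$. Such a comparison needs the covariance to stay stable, and under drift this must be checked from the data. We show that it suffices to monitor the sums $\sum_iY_i\otimes Y_i$ over successive blocks in the operator norm. These sums concentrate as soon as the variance of a block is large compared with $\log d$. An interpolation argument converts their discrepancy into an effective variance, given by a logarithmic mean. That mean is the source of the factor $1/\log v_t$.

\paragraph{Contributions.}
\begin{enumerate}
\item We construct a supermartingale which makes a multiplier bootstrap bound for the operator norm valid for every bounded stream, after an explicit observable correction.
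\item We show that the resulting CS obeys \eqref{eq:main} on iid data above a polylogarithmic threshold. As $\eta\downarrow1$, its limiting width approaches the one dictated by the law of the iterated logarithm.
\item We show that the correction is unavoidable in high dimensions. Validity under drift can therefore cost an unbounded factor on data that do not drift.
\end{enumerate}

\paragraph{Outline.}
After recalling the existing bounds, we build the supermartingale in Section~\ref{sec:nsm}. Section~\ref{sec:cs} presents the CS and analyzes its width, and Section~\ref{sec:lower} gives the lower bound. Appendix~\ref{app:related} discusses related work and the origins of our tools. Appendix~\ref{app:proofs} contains the longer proofs.

\subsection{State-of-the-art matrix CSs}

Let $(\Xhat_t)$ be any predictable sequence of symmetric matrices with eigenvalues in $[0,1]$, and set
\[
Y_t=X_t-\Xhat_t,\qquad D_t=X_t-\E_{t-1}X_t,\qquad S_t=\sum_{i\leq t}D_i=t(\Xbar_t-M_t).
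\]
The residuals $Y_t$ are observed and the innovations $D_t$ are not. Both have norm at most one. With constant weights, \cite[Theorem 4.2]{WR} states that for fixed $\xi\in(0,1)$ and $x>0$, with probability at least $1-2de^{-x}$,
\begin{equation}\label{eq:wr}
\|S_t\|\leq\frac{x+\psi_E(\xi)\,\|\sum_{i\leq t}Y_i^2\|}{\xi}\quad\text{for all }t\geq1,
\end{equation}
where $\psi_E(\xi)=-\log(1-\xi)-\xi\leq\xi^2/(2(1-\xi))$. Chugg and Ramdas~\cite[Theorem 5.2]{CR} move the residuals inside $\psi_E$ and mix over $\xi$. They obtain a closed-form CS for the largest eigenvalue of $\Xbar_t-M_t$, with variance term $\|\sum_{i\leq t}\psi_E(|Y_i|)\|$.

Both bounds see the residuals only through their squares. They cannot distinguish diagonal matrices of random signs, for which the factor $\sqrt{\log d}$ is needed, from the signed matchings of Section~\ref{sec:lower}, whose true error does not contain it.

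\subsection{Notation and conventions}

The stream is adapted to a filtration $(\calF_t)$, and $\E_t=\E[\,\cdot\,|\calF_t]$. We write $\calS_d$ for the real symmetric $d\times d$ matrices. The letter $C$ denotes a universal constant that may change from line to line.

A \emph{covariance tensor} is a $d^2\times d^2$ matrix of the form $T=\sum_jA_j\otimes A_j$, where the sum is finite and $A_j\in\calS_d$. Every second moment $\E[Z\otimes Z]$ of a random $Z\in\calS_d$ has this form. Let $G_T=\sum_jg_jA_j$, with $g_j$ iid standard normal, and define
\[
\nu(T)=\Big\|\sum_jA_j^2\Big\|,\qquad s(T)^2=\sup_{\|u\|=1}(u\otimes u)^\top T(u\otimes u),\qquad m(T)=\E\|G_T\|.
\]
For a quadratic form $q$ on $\calS_d$, put $q(T)=\sum_jq(A_j)$. These quantities depend only on $T$, and $q(T)$ is linear in $T$. The operator Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cauchy}
s(T)^2\leq\|T\|\leq\nu(T),\qquad\Big\|\sum_jA_jUA_j\Big\|\leq\nu(T)\ \text{ for unitary }U.
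\end{equation}
The map $g\mapsto\|G_T\|$ is $s(T)$-Lipschitz. The bound for matrix Gaussian series~\cite{Tropp12} and Gaussian concentration~\cite{BLM} therefore give
\begin{equation}\label{eq:gauss}
\begin{gathered}
m(T)\leq\sqrt{2\nu(T)\log(2d)},\qquad\E\|G_T\|^2\leq m(T)^2+s(T)^2,\\
\log\E e^{\lambda\|G_T\|}\leq\lambda m(T)+\lambda^2s(T)^2/2.
\end{gathered}
\end{equation}
If $q\geq0$, then $q(G_T)$ is a nonnegative combination of squared standard normals, so $\E q(G_T)^2\leq3q(T)^2$. Finally, for $\ell>0$ the \emph{Chernoff quantile} of $\|G_T\|$ is
\begin{equation}\label{eq:Q}
Q_T(\ell):=\inf_{\lambda>0}\frac{\ell+\log\E e^{\lambda\|G_T\|}}{\lambda}\leq m(T)+s(T)\sqrt{2\ell}.
\end{equation}

\section{A new matrix supermartingale}\label{sec:nsm}

Second derivatives of the trace exponential are described by the quadratic forms
\[
H_\rho(Z)=\int_0^1\tr(\rho^{1-x}Z\rho^xZ)\,dx,
\]
where $\rho$ is positive definite with unit trace. Matrix Bernstein bounds correspond to the estimate $H_\rho(T)\leq\nu(T)$. We will instead compare $H_\rho$ at two covariance tensors. The matrix $\rho$ will depend on the unobserved martingale, so the comparison must be uniform in $\rho$. It is expressed through the logarithmic mean
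\[
L(\Delta,a)=\int_0^1\Delta^xa^{1-x}\,dx=\frac{a-\Delta}{\log(a/\Delta)},\qquad0\leq\Delta\leq a.
\]
This function is increasing and concave in $\Delta$, vanishes at $\Delta=0$, and lies between $\Delta$ and $a$.

\begin{lemma}[Logarithmic mean inequality]\label{lem:interp}
Let $T,T'$ be covariance tensors with $\nu(T)+\nu(T')\leq a$. For every positive definite $\rho$ with unit trace,
\[
|H_\rho(T)-H_\rho(T')|\leq L(\|T-T'\|,a).
\]
\end{lemma}
\begin{proof}
Put $\Delta=\|T-T'\|$ and $\Phi(Z)=\sum_jA_jZA_j-\sum_jA_j'ZA_j'$, where $(A_j)$ and $(A'_j)$ represent $T$ and $T'$. On complex matrices with the Frobenius norm, $\Phi$ has matrix $T-T'$ and hence norm $\Delta$. The function $f(z)=\tr(\rho^{1-z}\Phi(\rho^z))$ is entire and bounded on vertical strips.

If $\operatorname{Re}z=0$, then $\rho^z$ is unitary and $\rho^{1-z}$ has trace norm one, so $|f(z)|\leq a$ by \eqref{eq:cauchy}. If $\operatorname{Re}z=1/2$, both matrices have Frobenius norm one, so $|f(z)|\leq\Delta$. The three lines theorem gives $|f(x)|\leq a^{1-2x}\Delta^{2x}$ for $x\in[0,1/2]$. Since $f(x)=f(1-x)$, integrating over $[0,1]$ proves the claim.
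\end{proof}

If all the matrices were diagonal, the left side would be at most $\|T-T'\|$. The weaker logarithmic gain comes from noncommutativity.

Next we smooth the norm. For $A\in\calS_d$ let $\widetilde A=A\oplus(-A)$. For $0<\lambda\leq\theta$, define
\[
F(A)=\frac1\theta\log\tr e^{\theta\widetilde A},\qquad\Psi(A)=e^{\lambda F(A)}.
\]
The function $F$ is $1$-Lipschitz in the operator norm, and
\begin{equation}\label{eq:softmax}
\|A\|\leq F(A)\leq\|A\|+\frac{\log(2d)}{\theta}.
\end{equation}
The usual trace exponential is the case $\lambda=\theta$. With two parameters, $\theta$ can pay for the dimension while $\lambda$ pays for the significance level. We regard Hessians as quadratic forms on $\calS_d$.

\begin{lemma}\label{lem:potential}
The functions $F$ and $\Psi$ are convex and have the following properties.
\begin{enumerate}
\item[(i)] If $f\in\{F,\Psi\}$ and $q=\nabla^2f(A)$, then for all $Z\in\calS_d$,
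\[
\tfrac12e^{-5\theta\|Z\|}q(Z)\leq f(A+Z)-f(A)-\langle\nabla f(A),Z\rangle\leq\tfrac12e^{5\theta\|Z\|}q(Z).
\]
\item[(ii)] Let $T,T',a$ be as in Lemma~\ref{lem:interp}, and let $L=L(\|T-T'\|,a)$. Then $|q(T)-q(T')|$ is at most $2\theta L$ for $q=\nabla^2F(A)$, and at most $2\lambda\theta L\,\Psi(A)$ for $q=\nabla^2\Psi(A)$.
\item[(iii)] In the setting of (ii), $|m(T)-m(T')|\leq2\sqrt{L\log(2d)}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{proof:potential}. The next lemma is the supermartingale step. It replaces an unobserved increment $Z$ by a Gaussian matrix with a reference covariance $T$, at a cost determined by an observed tensor $T'$.

\begin{lemma}[Gaussian replacement]\label{lem:step}
Let $T$ be a fixed covariance tensor with $\nu(T)\leq w$. Let $Z\in\calS_d$ and a covariance tensor $T'$ be jointly random, with
\[
\E Z=0,\qquad\|Z\|\leq r,\qquad\nu(T')\leq w,
\]
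and suppose that $\E q(Z)\leq\E q(T')$ for every quadratic form $q\geq0$. Assume $r^2\geq w(1+2\log(2d))$ and $\eps:=\theta r\leq1/50$, and put $\gamma=1+10\eps$. Then for all $A\in\calS_d$,
\[
\E\Big[\Psi(A+Z)\exp\big\{-2\lambda\theta L(\|T'-T\|,2w)\big\}\Big]\leq\E\Psi(A+\gamma G_T).
\]
\end{lemma}
\begin{proof}
Let $q=\nabla^2\Psi(A)$ and $p=\lambda\theta L(\|T'-T\|,2w)$. Note that $p\leq2\theta^2w\leq\eps^2$. Parts (i) and (ii) of Lemma~\ref{lem:potential} give
\[
\E\Psi(A+Z)\leq\Psi(A)+\tfrac12e^{5\eps}\E q(T')\leq\Psi(A)+\tfrac12e^{5\eps}q(T)+e^{5\eps}\Psi(A)\,\E p.
\]
Since $F$ is $1$-Lipschitz and $\lambda\leq\theta$, we also have
\[
\Psi(A+Z)(1-e^{-2p})\geq e^{-\eps}\Psi(A)\cdot2p(1-\eps^2)\geq e^{5\eps}\Psi(A)\,p.
\]
Subtracting yields $\E[\Psi(A+Z)e^{-2p}]\leq\Psi(A)+\frac12e^{5\eps}q(T)$.

On the Gaussian side, \eqref{eq:cauchy} and \eqref{eq:gauss} give $\E\|G_T\|^2\leq r^2$. By Cauchy--Schwarz, $\E[\|G_T\|q(G_T)]\leq\sqrt3\,r\,q(T)$. The lower bound in Lemma~\ref{lem:potential}(i) then implies
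\[
\E\Psi(A+\gamma G_T)\geq\Psi(A)+\tfrac12\gamma^2(1-9\gamma\eps)\,q(T).
\]
For $\eps\leq1/50$ we have $\gamma^2(1-9\gamma\eps)\geq(1+10\eps)^2(1-10.8\eps)\geq1+6\eps\geq e^{5\eps}$, which completes the proof.
\end{proof}

\section{A confidence sequence via the multiplier bootstrap}\label{sec:cs}

Fix an integer $w\geq2$, which we call the \emph{scale}. We cut the stream into blocks of empirical variance about $w$. Set $\tau_0=0$ and
\[
\tau_b=\inf\Big\{t>\tau_{b-1}:\Big\|\sum_{\tau_{b-1}<i\leq t}Y_i^2\Big\|>w-1\Big\},\qquad T_b=\sum_{\tau_{b-1}<i\leq\tau_b}Y_i\otimes Y_i.
\]
Each completed block has $w-1<\nu(T_b)\leq w$. Let $N_t$ be the number of blocks completed by time $t$, and define
\[
U_t=\sum_{b=2}^{N_t}L\big(\|T_b-T_1\|,2w\big).
\]
The matrix $G_{T_1}=\sum_{i\leq\tau_1}g_iY_i$ is the multiplier bootstrap of the first block. The statistic $U_t$ measures how far the later blocks depart from the first.

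\begin{proposition}\label{prop:scale}
Fix $w\geq2$ and $\delta\in(0,1)$. Let
\[
\ell=\log\frac2\delta,\qquad h=\log\frac{4d}{\delta},\qquad x=h+\log w,\qquad r=\sqrt{2wx}+x+1,
\]
and fix $0<\theta\leq1/(50r)$. For every law of the stream, with probability at least $1-\delta$, simultaneously for all $t$ with $1\leq N_t<w$,
\begin{equation}\label{eq:scale}
\|S_t\|\leq B_t(w,\delta,\theta):=(1+10\theta r)\sqrt w\,Q_{T_1}(\ell)+\frac h\theta+2\theta U_t+2r.
\end{equation}
\end{proposition}
\begin{proof}
It suffices to treat times up to an arbitrary finite horizon. After that horizon we may set $X_t=I$ and $\Xhat_t=0$, so we may assume that every $\tau_b$ is bounded.

Apply \eqref{eq:wr} from time $\tau_{b-1}$ with $\xi=\sqrt{2x}/(\sqrt w+\sqrt{2x})$, and take a union bound over $b\leq w$. With probability at least $1-2dwe^{-x}=1-\delta/2$,
\begin{equation}\label{eq:within}
\|S_t-S_{\tau_{b-1}}\|\leq\sqrt{2wx}+x=r-1\quad\text{whenever }\tau_{b-1}<t\leq\tau_b\text{ and }b\leq w.
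\end{equation}

Let $Z_b$ be the sum of the $D_i$ over block $b$, stopped the first time that its norm exceeds $r-1$. Then $\|Z_b\|\leq r$, and $Z_b$ has mean zero given $\calF_{\tau_{b-1}}$. For a quadratic form $q\geq0$ we have $\E_{i-1}q(D_i)\leq\E_{i-1}q(Y_i)$, because $Y_i-D_i$ is predictable. Membership of $i$ in block $b$ is also predictable. Orthogonality of martingale increments therefore gives
\[
\E[q(Z_b)|\calF_{\tau_{b-1}}]\leq\E[q(T_b)|\calF_{\tau_{b-1}}].
\]
Moreover $r^2\geq2wx\geq w(1+2\log(2d))$. For $b\geq2$, Lemma~\ref{lem:step} thus applies conditionally on $\calF_{\tau_{b-1}}$, with $(Z,T',T)=(Z_b,T_b,T_1)$.

Condition on $\calF_{\tau_1}$ and let $\lambda\in(0,\theta]$ depend on $T_1$. Write $L_b=L(\|T_b-T_1\|,2w)$, and let $\E_g$ integrate over the Gaussian multipliers only. By Lemma~\ref{lem:step} and Fubini's theorem,
\[
R_b=\E_g\Psi\Big(\sum_{j=2}^bZ_j+\gamma\sqrt{w-b}\;G_{T_1}\Big)\exp\Big\{-2\lambda\theta\sum_{j=2}^bL_j\Big\},\qquad1\leq b\leq w,
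\]
is a nonnegative supermartingale. Jensen's inequality and \eqref{eq:softmax} give
\[
R_b\geq\exp\Big\{\lambda\Big\|\sum_{j=2}^bZ_j\Big\|-2\lambda\theta\sum_{j=2}^bL_j\Big\},\qquad R_1\leq(2d)^{\lambda/\theta}\,\E_ge^{\lambda\gamma\sqrt w\|G_{T_1}\|}.
\]
By Ville's inequality, with probability at least $1-\delta/2$, for all $b\leq w$,
\begin{equation}\label{eq:ville}
\Big\|\sum_{j=2}^bZ_j\Big\|\leq\frac{\ell+\log\E_ge^{\lambda\gamma\sqrt w\|G_{T_1}\|}}{\lambda}+\frac{\log(2d)}{\theta}+2\theta\sum_{j=2}^bL_j.
\end{equation}
Choose $\lambda\in(0,\theta]$ to minimize the first term. For any random variable $V$, the map $\lambda\mapsto\lambda^{-1}\log\E e^{\lambda V}$ is nondecreasing. Hence the constraint $\lambda\leq\theta$ costs at most $\ell/\theta$, and the first term is at most $\gamma\sqrt w\,Q_{T_1}(\ell)+\ell/\theta$.

On the event \eqref{eq:within}, none of $Z_1,\dots,Z_w$ is stopped early. If $1\leq N_t<w$, then $S_t$ differs from $\sum_{j=2}^{N_t}Z_j$ by the first block and an incomplete last block, each of norm at most $r$. Together with \eqref{eq:ville}, this proves \eqref{eq:scale}.
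\end{proof}

We now stitch over scales, following \cite{HRMS}. Fix $\eta\in(1,2]$, and for $k\geq1$ put
\[
w_k=\lceil\eta^k\rceil,\qquad\delta_k=\frac{\alpha(\eta-1)}{\eta\,k^\eta},\qquad\theta_k=\frac{\sqrt{\log(4d/\delta_k)\log w_k}}{w_k}.
\]
Call $k$ \emph{eligible at time $t$} if, for the parameters $(w_k,\delta_k,\theta_k)$, we have $\theta_kr\leq1/50$ and $1\leq N_t<w_k$. Only finitely many $k$ are eligible at each time.

\begin{theorem}\label{thm:cs}
Let $(X_t)$ be adapted and $(\Xhat_t)$ predictable, both in $\calS_d$ with eigenvalues in $[0,1]$. Then \eqref{eq:cs} holds with
\[
W_t=\frac1t\min\big\{B_t(w_k,\delta_k,\theta_k):k\text{ is eligible at time }t\big\},\qquad\min\emptyset=\infty.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:scale} for each $k$ with $\theta_kr\leq1/50$. Since $\sum_kk^{-\eta}\leq\eta/(\eta-1)$, we have $\sum_k\delta_k\leq\alpha$.
\end{proof}

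The term $Q_{T_1}$ depends only on the bootstrap law of $\|\sum_{i\leq\tau_1}g_iY_i\|$, and any upper bound on it may be substituted. The other terms in \eqref{eq:scale} are in closed form. We have not tuned the constants for moderate sample sizes. One can always split $\alpha$ and intersect this CS with an empirical Bernstein CS.

\subsection{Width}

The next theorem allows the mean to drift but keeps the conditional covariance fixed.

\begin{theorem}\label{thm:width}
In the setting of Theorem~\ref{thm:cs}, suppose that $\E_{t-1}[D_t\otimes D_t]=\Sigma$ for all $t$, where $\Sigma\neq0$ is nonrandom. Put $\sigma^2=\nu(\Sigma)$, $\sigma_*=s(\Sigma)$ and $v_t=t\sigma^2$, and define $\ell_t$ by \eqref{eq:ell}. Let $\vmin\geq C\log^6\frac{2d}{\alpha(\eta-1)}$. Suppose that, with probability at least $1-\beta$,
\begin{equation}\label{eq:forecast}
\sum_{i\leq n}\|\E_{i-1}X_i-\Xhat_i\|^2\leq v_n^{3/4}\quad\text{for all $n$ with }v_n\geq\sqrt{\vmin}.
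\end{equation}
Then, with probability at least $1-\beta-1/\vmin$, the bound \eqref{eq:main} holds simultaneously for all $t$ with $v_t\geq\vmin$.
\end{theorem}

The proof is in Appendix~\ref{proof:width}. It uses a scale $w\approx\sqrt{v_t}$. At that scale the block tensors agree, on average, up to $O(w^{3/4})$. Each block therefore contributes about $w/\log w$ to $U_t$, although its variance is $w$.

\begin{corollary}\label{cor:iid}
Let $(X_t)$ be iid with eigenvalues in $[0,1]$, mean $M$ and $\sigma>0$. Use the natural filtration, $\Xhat_1=I/2$, and $\Xhat_t=\Xbar_{t-1}$ for $t\geq2$. Let $\vmin$ be as in Theorem~\ref{thm:width}.
\begin{enumerate}
\item[(i)] With probability at least $1-C\vmin^{-1/5}$, the bound \eqref{eq:main} holds for all $t$ with $v_t\geq\vmin$.
\item[(ii)] On the same event, for every $c>0$ and all $t$ with $v_t\geq\max\{\vmin,d^c\}$,
\[
W_t\leq C_{c,\alpha,\eta}\,\E\|\Xbar_t-M\|+\eta\sigma_*\sqrt{2\ell_t/t},
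\]
where $C_{c,\alpha,\eta}$ depends neither on $d$ nor on the distribution.
\item[(iii)] Almost surely, $\displaystyle\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\;W_t\leq\eta^{3/2}\sigma_*$.
\end{enumerate}
\end{corollary}

See Appendix~\ref{proof:iid} for the proof. The constant $\sigma_*$ in (iii) is optimal. Indeed, apply the law of the iterated logarithm to $u^\top X_tu$, where $u$ attains the weak variance. It shows that any radii satisfying \eqref{eq:cs} have limit superior at least $\sigma_*$ with probability at least $1-\alpha$.

\section{The price of drift}\label{sec:lower}

We now show that the last term of \eqref{eq:main} cannot be reduced in order. Let $d$ be even and $\sigma^2\in(0,1/4]$. A \emph{random signed matching} is the adjacency matrix $\Pi$ of a uniformly random perfect matching of $\{1,\dots,d\}$, with an independent uniform sign on each edge. Let $P_{d,\sigma}$ be the law of the matrix that equals $(I+\Pi)/2$ with probability $4\sigma^2$, and equals $I/2$ otherwise. Since $\Pi^2=I$, this law has eigenvalues in $[0,1]$, mean $I/2$ and matrix variance $\sigma^2$. Its weak variance is $2\sigma^2/d$.

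\begin{theorem}\label{thm:lower}
Fix $t$ and put $v=t\sigma^2$. Suppose that $v\geq\log d$ and that $d\geq(5v)^3$ is even. Let $C_t$ be any confidence set, computed from $X_1,\dots,X_t$, such that $P(M_t\in C_t)\geq1-\alpha$ for every stream in $\calS_d$ with eigenvalues in $[0,1]$. If the data are iid from $P_{d,\sigma}$, then with probability at least $1-2\alpha-2/v$, the operator-norm diameter of $C_t$ satisfies
\[
\diam C_t\geq\frac{\sigma}{10}\sqrt{\frac{\log d}{t\log(5v)}}.
\]
\end{theorem}

The proof is in Appendix~\ref{proof:lower}. At each step an adversary offers two sets of edges, and a fair coin decides which one appears in the observed matching. The edges that do not appear still contribute to the conditional mean. The adversary arranges for them to form a Cartesian product of $k\approx\log d/\log v$ stars, whose spectral radii add up. The edges that do appear form only a forest, which is nearly invisible among independent random matchings.

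Under $P_{d,\sigma}$ the diagonal is constant, and the entries above it are uncorrelated with variance $\sigma^2/(d-1)$. The corresponding Gaussian matrix is a Wigner matrix, with expected norm $O(\sigma)$. Lemma~\ref{lem:univ} then gives $\E\|\Xbar_t-M\|=O(\sigma/\sqrt t)$ for $v\geq C\log^4d$. Hence, for fixed $\alpha<1/2$ and $\log^6d\lesssim v\leq d^{1/3}/5$, Corollary~\ref{cor:iid} and Theorem~\ref{thm:lower} agree up to a constant factor.

The loss is caused by drift and not by ignorance of the distribution. Take $\sigma^2=1/4$ and $t\asymp\log^6d$. The empirical Rademacher bound~\cite{BM}, applied to $X_i-I/2$, is valid for all iid laws and has radius $O(1/\sqrt t)$ on these data. Every set that is valid under drift is wider by a factor of order at least $\sqrt{\log d/\log\log d}$.

\section{Summary}

We have constructed a matrix CS that covers the average conditional mean of any bounded stream. On iid data with $t\sigma^2\gtrsim\log^6(2d)$, its radius follows the true error of the sample mean, up to a correction in which $\log d/\log(t\sigma^2)$ replaces $\log d$. A matching lower bound identifies this ratio as the worst-case price of validity under drift.

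Two questions remain. For $\log d\leq t\sigma^2\lesssim\log^6d$, our width analysis does not apply, and the fixed-time empirical Bernstein bound exceeds Theorem~\ref{thm:lower} by a factor $O(\sqrt{\log\log d})$. It would also be useful to have a version of Theorem~\ref{thm:cs} with constants small enough to compete at moderate sample sizes.

{\small
\begin{thebibliography}{99}
\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234, 2023.
\bibitem{BM} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3, 2002.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34, 2024.
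\bibitem{Chatterjee} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{The Annals of Statistics}, 41, 2013.
\bibitem{CR} B.~Chugg and A.~Ramdas. Closed-form empirical Bernstein confidence sequences for scalars and matrices. arXiv:2512.21300, 2025.
\bibitem{HRMS} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{The Annals of Statistics}, 49, 2021.
\bibitem{HZR} B.~Hultberg, D.~Zachariah and A.~H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.
\bibitem{LEM} M.~E. Lopes, N.~B. Erichson and M.~W. Mahoney. Bootstrapping the operator norm in high dimensions: error estimation for covariance matrices and sketching. \emph{Bernoulli}, 29, 2023.
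\bibitem{MR} D.~Martinez-Taboada and A.~Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026.
\bibitem{MH} P.~Mineiro and S.~R. Howard. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248, 2023.
\bibitem{Stahl} H.~R. Stahl. Proof of the BMV conjecture. \emph{Acta Mathematica}, 211, 2013.
\bibitem{Tropp11} J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16, 2011.
\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{Tropp18} J.~A. Tropp. Second-order matrix concentration inequalities. \emph{Applied and Computational Harmonic Analysis}, 44, 2018.
\bibitem{Tropp25} J.~A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.
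\bibitem{Tropp26} J.~A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
\bibitem{WR} H.~Wang and A.~Ramdas. Sharp matrix empirical Bernstein inequalities. arXiv:2411.09516, 2024.
\end{thebibliography}
}

\appendix

\section{Related Work}\label{app:related}

The closest empirical bounds are those of \cite{WR,CR}. Martinez-Taboada and Ramdas~\cite{MR} give empirical Bernstein inequalities with an intrinsic dimension in place of $d$. The intrinsic dimension equals $d$ when the variance is a multiple of the identity, as it is for $P_{d,\sigma}$. For distribution functions, the aim of covering under arbitrary dependence while remaining narrow on regular data is pursued in \cite{MH,HZR}.

For Gaussian matrices and independent sums with known covariance, \cite{BBvH,BvH} remove the dimensional factor under conditions on that covariance. Tropp~\cite[Theorem 5.2]{Tropp26} compares the largest eigenvalue of a matrix martingale with that of a Gaussian matrix whose variance is fixed in advance. This is the nearest relative of Proposition~\ref{prop:scale}. Our proposition requires no knowledge of the conditional covariances, and it charges for departures from the reference through an observable statistic. The bootstrap has been studied for maxima of independent sums in \cite{CCK}, and for the operator norm of sample covariance errors in \cite{LEM}.

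Several of our tools come from this literature. The use of Stahl's theorem in Gaussian comparison arguments is due to Tropp~\cite{Tropp25,Tropp26}. Smoothing a maximum and comparing Hessians follows \cite{Chatterjee,CCK}, and Lemma~\ref{lem:potential}(iii) is a matrix analogue of the bound in \cite{Chatterjee}. Complex interpolation of trace functionals appears in \cite{Tropp18,BBvH}. Lemma~\ref{lem:univ} is a universality estimate in the spirit of \cite{BvH}. The product of stars in our lower bound has large norm for the same reason as the tensor-sum example of \cite{BBvH}. What we add there is a way to hide such a structure behind data that look iid.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{proof:potential}

We use Stahl's theorem~\cite{Stahl} in the following form. For Hermitian matrices $H$ and $Z$, there is a finite positive measure $\pi$, supported between the extreme eigenvalues of $Z$, such that $\tr e^{H+xZ}=\int e^{xy}\,\pi(dy)$ for all real $x$.

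(i) Put $c=\theta\|Z\|$. By Stahl's theorem, $K(x)=\theta F(A+xZ)$ is the log-Laplace transform of a positive measure on $[-c,c]$. Its first three derivatives are the mean, variance and third central moment of a probability law on that interval. Hence $|K'|\leq c$, $K''\geq0$ and $|K'''|\leq2cK''$. With $\zeta=\lambda/\theta\leq1$,
\begin{align*}
(e^{\zeta K})''&=e^{\zeta K}(\zeta K''+\zeta^2K'^2),\\
(e^{\zeta K})'''&=e^{\zeta K}(\zeta K'''+3\zeta^2K'K''+\zeta^3K'^3).
\end{align*}
For either choice of $f$, the function $\phi(x)=f(A+xZ)$ therefore satisfies $\phi''\geq0$ and $|\phi'''|\leq5c\,\phi''$. This proves convexity. It also gives $e^{-5c}\phi''(0)\leq\phi''(x)\leq e^{5c}\phi''(0)$ on $[0,1]$, and (i) follows from Taylor's formula.

(ii) Let $\rho=e^{\theta\widetilde A}/\tr e^{\theta\widetilde A}$. Duhamel's formula gives
\begin{align*}
\nabla^2F(A)(Z)&=\theta H_\rho(\widetilde Z)-\theta(\tr\rho\widetilde Z)^2,\\
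\nabla^2\Psi(A)(Z)&=\Psi(A)\big[\lambda\theta H_\rho(\widetilde Z)-\lambda(\theta-\lambda)(\tr\rho\widetilde Z)^2\big].
\end{align*}
Up to a fixed permutation of coordinates, $\widetilde Z\otimes\widetilde Z$ is the direct sum of two copies of $Z\otimes Z$ and two copies of its negative. Passing from $Z$ to $\widetilde Z$ therefore changes neither $\|T-T'\|$ nor $\nu$. Lemma~\ref{lem:interp} bounds the difference of the $H_\rho$ terms by $L$. Since $(\tr\rho\widetilde Z)^2=\tr[(\rho\otimes\rho)(\widetilde Z\otimes\widetilde Z)]$, the difference of the squared terms is at most $\|T-T'\|\leq L$.

(iii) Take $G_T$ and $G_{T'}$ independent, and let $G_x=\sqrt x\,G_T+\sqrt{1-x}\,G_{T'}$. Gaussian integration by parts gives
\[
\frac{d}{dx}\E F(G_x)=\frac12\E\big[\nabla^2F(G_x)(T)-\nabla^2F(G_x)(T')\big].
\]
By (ii) and \eqref{eq:softmax}, $|m(T)-m(T')|\leq\theta L+\log(2d)/\theta$. Now optimize over $\theta$. \qed

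\subsection{Proof of Theorem~\ref{thm:width}}\label{proof:width}

We first relate the Gaussian norm $m(\Sigma)$ to the true error.

\begin{lemma}\label{lem:univ}
Suppose that $\E_{i-1}[D_i\otimes D_i]=\Sigma$ for all $i$, and that $v=t\nu(\Sigma)\geq C\log^2(2d)$. Then
\[
\big|\E\|S_t\|-\sqrt t\,m(\Sigma)\big|\leq Cv^{1/4}\log(2d).
\]
\end{lemma}
\begin{proof}
Take $\theta=v^{-1/4}$, so that $y=\theta\sqrt{\log(2d)}$ is small. Let $G_1,\dots,G_t$ be independent copies of $G_\Sigma$, independent of the filtration. By \eqref{eq:gauss} and $\nu(\Sigma)\leq1$, the variable $\|G_i\|$ is sub-Gaussian at scale $C\sqrt{\log(2d)}$. Hence $\E(e^{5\theta\|G_i\|}-1)^2\leq Cy^2$.

Fix $A\in\calS_d$ and $a\in[0,1]$, and let $q=\nabla^2F(A)$. By Lemma~\ref{lem:potential}(i), both $\E_{i-1}F(A+aD_i)$ and $\E F(A+aG_i)$ lie between the two numbers
\[
F(A)+\tfrac12a^2q(\Sigma)(1\pm Cy).
\]
For the first we use $\|D_i\|\leq1$. For the second we use Cauchy--Schwarz and $\E q(G_i)^2\leq3q(\Sigma)^2$. Thus, for $a=1-C'y\geq1/2$ with a suitable universal $C'$,
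\[
\E F(A+aG_i)\leq\E_{i-1}F(A+D_i),\qquad\E_{i-1}F(A+aD_i)\leq\E F(A+G_i).
\]
Apply the first inequality with $A=S_{i-1}+a\sum_{j>i}G_j$ and the second with $A=aS_{i-1}+\sum_{j>i}G_j$, and telescope over $i$. By \eqref{eq:softmax},
\[
a\sqrt t\,m(\Sigma)\leq\E\|S_t\|+\frac{\log(2d)}\theta,\qquad a\,\E\|S_t\|\leq\sqrt t\,m(\Sigma)+\frac{\log(2d)}\theta.
\]
The claim follows because $y\sqrt t\,m(\Sigma)\leq\sqrt2\,v^{1/4}\log(2d)$.
\end{proof}

We will also use the following form of the matrix Freedman inequality. Let $(J_i)$ be adapted symmetric $p\times p$ matrices with $\|J_i\|\leq1$. For $0<\kappa\leq1$ and $z>0$, with probability at least $1-2pe^{-z}$,
\begin{equation}\label{eq:freedman}
\Big\|\sum_{i\leq n}(J_i-\E_{i-1}J_i)\Big\|\leq\kappa\Big\|\sum_{i\leq n}\E_{i-1}J_i^2\Big\|+\frac z\kappa\quad\text{for all }n.
\end{equation}
This is Ville's inequality for the trace supermartingale of \cite{Tropp11}, combined with $\log\E_{i-1}e^{\pm\kappa J_i}\preceq\pm\kappa\E_{i-1}J_i+\kappa^2\E_{i-1}J_i^2$.

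Throughout the rest of the proof, the universal constant in the condition on $\vmin$ is taken sufficiently large.

\paragraph{Step 1: the blocks are alike.}
For an integer $w\geq\sqrt{\vmin}$, put $\kappa=w^{-1/4}$ and $z=\sqrt w$, so that $z/\kappa=\kappa w$. Apply \eqref{eq:freedman} from the start of each of the first $w$ blocks at scale $w$, with $J_i=Y_i^2$ and with $J_i=Y_i\otimes Y_i$. The total failure probability is at most
\[
\sum_{w\geq\sqrt{\vmin}}4d^2we^{-\sqrt w}\leq1/\vmin.
\]
We work on the event that all these bounds and \eqref{eq:forecast} hold.

Note that $Y_i^4\preceq Y_i^2$ and $(Y_i\otimes Y_i)^2\preceq Y_i^2\otimes I$. Over any initial segment of one of these blocks, both deviations are therefore at most $\kappa(a+w)$, where $a=\|\sum_i\E_{i-1}Y_i^2\|$ is computed over that segment. Since $\|\sum_iY_i^2\|\leq w$, it follows that $a\leq w+C\kappa w\leq2w$. If the segment is a completed block, then $|a-w|\leq C\kappa w$.

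Let $e_i=\E_{i-1}X_i-\Xhat_i$. Then $\E_{i-1}[Y_i\otimes Y_i]=\Sigma+e_i\otimes e_i$ and $\E_{i-1}Y_i^2=\E D_1^2+e_i^2$. For a segment of length $n$, this gives
\[
n\sigma^2\leq a\leq n\sigma^2+\sum_i\|e_i\|^2.
\]
Let $n_b$ be the length of block $b$, let $f_b$ be the sum of $\|e_i\|^2$ over it, and put $T^*=(w/\sigma^2)\Sigma$. Using $\|\Sigma\|\leq\sigma^2$, we obtain for every completed block $b\leq w$
\begin{equation}\label{eq:blocks}
|n_b\sigma^2-w|\leq C\kappa w+f_b,\qquad\|T_b-T^*\|\leq C\kappa w+2f_b.
\end{equation}
The bound $a\leq2w$ also shows that $\tau_1\sigma^2\leq2w$. Applying \eqref{eq:forecast} at $n=\lceil2w/\sigma^2\rceil$ gives $f_1\leq(3w)^{3/4}$, and hence
\begin{equation}\label{eq:first}
\|T_1-T^*\|\leq C\kappa w.
\end{equation}

\paragraph{Step 2: an eligible scale.}
Fix $t$ with $v=v_t\geq\vmin$. Let $k$ be the least index with $w_k\geq\sqrt v\,(1+C_1v^{-1/8})$, where $C_1$ is a large universal constant. Write $w=w_k$ and $\theta=\theta_k$, and let $\ell,h,r$ be the corresponding quantities of Proposition~\ref{prop:scale}. Then
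\begin{equation}\label{eq:w}
\sqrt v\leq w\leq\eta\sqrt v\,(1+Cv^{-1/8}).
\end{equation}
Since $k\leq\log v/\log\eta\leq2\log v/(\eta-1)$, we have $\ell\leq\ell_t$ and $h\leq\log(2d)+\ell_t\leq w^{1/3}$. It follows that
\[
r\leq C\sqrt{wh\log w},\qquad\theta r\leq Cw^{-1/6}\log w\leq1/50.
\]
We have $N_t\geq1$ because $\tau_1\sigma^2\leq2w\leq v$. If $N_t\geq w$, then summing \eqref{eq:blocks} over the first $w$ blocks and using \eqref{eq:forecast} gives $w^2(1-C\kappa)\leq v+v^{3/4}$. Since $\kappa\leq v^{-1/8}$, this contradicts the choice of $w$ when $C_1$ is large. So $k$ is eligible.

\paragraph{Step 3: the radius.}
Put $R=\sqrt{v(\log(2d)+\ell_t)/\log v}$. By \eqref{eq:blocks}, \eqref{eq:first} and \eqref{eq:forecast},
\[
\sum_{b=2}^{N_t}\|T_b-T_1\|\leq C\kappa w^2+2v^{3/4}\leq C\kappa w^2.
\]
Pad this sum with zeros to $w$ terms. Concavity of $L$ gives $U_t\leq wL(C\kappa w,2w)\leq Cw^2/\log w$. Therefore $h/\theta+2\theta U_t+2r\leq CR$. By \eqref{eq:gauss} and \eqref{eq:Q}, $Q_{T_1}(\ell)\leq2\sqrt{wh}$, so also $10\theta r\sqrt w\,Q_{T_1}(\ell)\leq CR$.

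It remains to bound $\sqrt w\,Q_{T_1}(\ell)$. Since $\nu(T^*)=w$, Lemma~\ref{lem:potential}(iii) and \eqref{eq:first} give
\[
m(T_1)\leq m(T^*)+C\sqrt{\frac{w\log(2d)}{\log w}},\qquad s(T_1)^2\leq s(T^*)^2+C\kappa w.
\]
Insert these bounds into \eqref{eq:Q}. Using \eqref{eq:w} and \eqref{eq:gauss}, we get
\[
tW_t\leq\frac w\sigma\big(m(\Sigma)+\sigma_*\sqrt{2\ell_t}\big)+CR\leq\eta\sqrt t\,\big(m(\Sigma)+\sigma_*\sqrt{2\ell_t}\big)+CR.
\]
Finally, Lemma~\ref{lem:univ} replaces $\sqrt t\,m(\Sigma)$ by $\E\|S_t\|$ at a cost of $Cv^{1/4}\log(2d)\leq CR$. Dividing by $t$ gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:iid}}\label{proof:iid}

(i) Integrating the matrix Bernstein inequality~\cite{Tropp12} gives
\[
\E\|\Xbar_n-M\|^2\leq C\min\Big\{1,\ \frac{\sigma^2\log(2d)}n+\frac{\log^2(2d)}{n^2}\Big\}.
\]
Sum this bound and use $\sigma^2\log(1/\sigma^2)\leq1$. For $v_n\geq1$, the left side of \eqref{eq:forecast} then has mean at most $C\log(2d)\log(ev_n)$. Apply Markov's inequality at the right endpoint of each range $2^j\sqrt{\vmin}\leq v_n<2^{j+1}\sqrt{\vmin}$, $j\geq0$. This shows that \eqref{eq:forecast} holds with
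\[
\beta\leq C\log(2d)\,\vmin^{-3/8}\log\vmin\leq C\vmin^{-1/5}.
\]
Now apply Theorem~\ref{thm:width}.

(ii) We have $\sigma^2\leq\E\|G_\Sigma\|^2\leq m(\Sigma)^2+\sigma_*^2$ and $m(\Sigma)\geq\sqrt{2/\pi}\,\sigma_*$. Hence $m(\Sigma)\geq\sigma/2$, and Lemma~\ref{lem:univ} gives $\E\|\Xbar_t-M\|\geq\sigma/(4\sqrt t)$. If also $v_t\geq d^c$, then $(\log(2d)+\ell_t)/\log v_t$ is bounded in terms of $c,\alpha,\eta$. The last term of \eqref{eq:main} is therefore at most a constant multiple of the first.

(iii) As $t\to\infty$, the first and last terms of \eqref{eq:main} are $O(t^{-1/2})$, while $\ell_t\sim\eta\log\log t$. The claim thus holds on the event in (i). The radius does not depend on $\vmin$, so we may let $\vmin\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

The hypotheses imply $v\geq1$. Put
\[
k=\Big\lfloor\frac{\log d}{3\log(5v)}\Big\rfloor,\qquad n=\Big\lfloor\frac{2v}{k}\Big\rfloor,\qquad\calV=\{-n,\dots,n\}^k.
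\]
Then $1\leq k\leq v$, $v\leq kn\leq2v$, and $N:=|\calV|\leq(5v)^k\leq d^{1/3}$.

\paragraph{Step 1: a family of drifting streams.}
The family is indexed by a parameter with three independent random parts:
\begin{itemize}
\item a set of \emph{active} times, containing each $i\leq t$ independently with probability $4\sigma^2$;
\item a uniformly random injection $\iota:\calV\to\{1,\dots,d\}$;
\item independent uniform signs $(\chi_x)_{x\in\calV}$.
\end{itemize}
Each value of the parameter defines a law of the stream, as follows. At inactive times, $X_i=I/2$. If there are at least $kn$ active times, call the first $kn$ of them \emph{planted}, and label them by $(j,a)\in\{1,\dots,k\}\times\{1,\dots,n\}$ in lexicographic order. Otherwise no time is planted. By Chebyshev's inequality, the latter case has probability at most $1/v$. At active times that are not planted, $X_i=(I+\Pi_i)/2$ for a fresh random signed matching $\Pi_i$.

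At the planted time $(j,a)$, toss a fair coin $\xi_{j,a}\in\{\pm1\}$. Let
\[
K_j=\{0\}\cup\{-\xi_{j,a}\,a:1\leq a\leq n\}.
\]
For $c\in\{\pm1,\dots,\pm n\}$, let $E_j(c)$ be the matching on $\calV$ with edges
\[
\big\{(x_{<j},0,x_{>j}),\ (x_{<j},c,x_{>j})\big\},\qquad x_{<j}\in K_1\times\dots\times K_{j-1},\quad x_{>j}\text{ arbitrary}.
\]
Give each edge $\{x,y\}$ the sign $\chi_x\chi_y$, and let $A_j(c)$ be the signed adjacency matrix of the image of $E_j(c)$ under $\iota$. The observation at time $(j,a)$ is $(I+\Pi)/2$, where $\Pi$ is $A_j(\xi_{j,a}a)$ plus a fresh random signed matching of the uncovered vertices.

\paragraph{Step 2: the mean is displaced.}
Fix a parameter for which planting occurs. Each past coin can be read off from the partner of $\iota(0,\dots,0)$, so the matrices $A_j(\pm a)$ are predictable. Fresh signed matchings have mean zero. Therefore
\[
t(M_t-I/2)=\frac14\sum_{j\leq k}\sum_{a\leq n}\big(A_j(a)+A_j(-a)\big).
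\]
Let $\phi_j(0)=2^{-1/2}$, let $\phi_j=(2n)^{-1/2}$ on $K_j\setminus\{0\}$, and let $\phi_j=0$ outside $K_j$. Define a unit vector by $u_{\iota(x)}=\chi_x\prod_j\phi_j(x_j)$, with its other coordinates zero. Then $u^\top A_j(c)u=2\phi_j(0)\phi_j(c)$. This equals $n^{-1/2}$ if $c\in K_j$, and zero otherwise. Exactly one of $\pm a$ lies in $K_j$. Hence, for every outcome of the coins,
\begin{equation}\label{eq:shift}
\|M_t-I/2\|\geq\frac{k\sqrt n}{4t}\geq\frac{\sqrt{kv}}{4t}\geq\frac\sigma{10}\sqrt{\frac{\log d}{t\log(5v)}}=:\varrho,
\end{equation}
where we used $k\geq\log d/(6\log(5v))$.

\paragraph{Step 3: the data look iid.}
Condition on the active times and the coins, and suppose that planting occurs. Let $\Gamma$ be the graph on $\calV$ formed by the matchings $E_j(\xi_{j,a}a)$, with each edge colored by its time.

We claim that $\Gamma$ is a forest. Define the level of $x\in\calV$ as the first $j$ with $x_j\notin K_j$, or as $k+1$ if there is none. Every edge joins a vertex of some level $j$ to the vertex obtained by setting its $j$th coordinate to zero, and the latter has a higher level. So each vertex has at most one neighbor of higher level and none of the same level. A vertex of lowest level on a cycle would contradict this.

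On a forest, the edge signs $\chi_x\chi_y$ are independent and uniform. It remains to compare the unsigned matchings. Consider pairs consisting of $kn$ perfect matchings and a map $\calV\to\{1,\dots,d\}$ that sends each edge of $\Gamma$ to an edge of the matching of its color. Such a map is determined by the image of one root in each component, and these images are arbitrary. Under the uniform law on pairs, the matchings are therefore independent and uniform. Each injection is compatible with the same number of tuples of matchings. Our construction is thus the uniform law on pairs, conditioned on the map being injective.

Under the uniform law, reveal the images of the vertices one at a time, with parents before children. Suppose that the first $i$ images are distinct. The next image is either that of a root, or the not yet revealed partner of an earlier image in one of the matchings. In both cases it is uniform on at least $d-N$ vertices, so it repeats an earlier image with probability at most $i/(d-N)$. The map fails to be injective with probability at most
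\[
\frac{N^2}{2(d-N)}\leq d^{-1/3}\leq\frac1v.
\]
When no planting occurs, the matchings are independent and uniform by construction. Hence the mixture of our laws over the parameter is within total variation distance $1/v$ of $P_{d,\sigma}^{\otimes t}$.

\paragraph{Step 4: conclusion.}
Consider the event that $C_t$ contains a matrix at distance at least $\varrho$ from $I/2$. It depends only on the data. The set $C_t$ is valid for each value of the parameter, so by \eqref{eq:shift} this event has probability at least $1-\alpha-1/v$ under the mixture. By Step 3, it has probability at least $1-\alpha-2/v$ under $P_{d,\sigma}^{\otimes t}$. Under that law we also have $I/2\in C_t$ with probability at least $1-\alpha$. On the intersection of the two events, $\diam C_t\geq\varrho$. \qed

\end{document}
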